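\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tn}{\tilde n}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Fairness--Accuracy Frontier of Private Learning\\ From Decentralized Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

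\begin{document}
\maketitle

\begin{abstract}
Hospitals, banks and other data silos may wish to train a common fair classifier without revealing anyone's demographic group to the server or to each other. This requirement is inter-silo record-level differential privacy (ISRL-DP) for the sensitive attribute. We determine, up to logarithmic factors, the worst-case fairness--accuracy tradeoff that it permits. Suppose that $N\ge2$ silos each hold $\tn$ arbitrary records, every group is at least a $\rho$-fraction of the data, and the model is a mixture over $e^d$ classifiers, with $d\gtrsim\log(N\tn)$. At privacy level $\eps\le1$, the critical violation of demographic parity or equalized odds is
\[
R=\sqrt{\frac{d}{\eps\rho\tn\,\max\{1,\sqrt{\rho N},\,\eps\rho N\}}}\,.
\]
A one-round algorithm is as accurate as the best perfectly fair model and has violation $\widetilde O(R)$. Conversely, on some data sets, a protocol with violation $\gamma<R$ keeps only about a $\gamma/R$ fraction of that model's advantage over constant prediction, however many rounds it uses. In particular, dividing the data between just two silos is quadratically worse than trusting one curator. With polylogarithmically many large silos, the same threshold holds for linear classifiers.
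\end{abstract}

\section{Introduction}\label{sec:intro}

Consider several hospitals that jointly train a model for allocating treatment. To make the model fair to demographic groups, they must use each patient's group. Yet they may be forbidden to disclose that attribute, even to one another. \emph{Inter-silo record-level differential privacy} (ISRL-DP)~\cite{LR23} addresses this by requiring everything that leaves a silo to be differentially private~\cite{DR14}.

Gupta, Poornash, Lowy and Razaviyayn~\cite{GPLR24} studied fair empirical risk minimization (ERM) under ISRL-DP for the sensitive attribute. Their algorithm, SteFFLe, finds an approximate stationary point of a fairness-regularized objective. With $N$ silos, its stationarity bound is $\sqrt N$ times that of its centralized counterpart~\cite{LGR23}. The same factor governs the privacy cost of convex learning~\cite{LR23}. Stationarity, however, bounds neither the error nor the unfairness of the model, and \cite{GPLR24} closes by asking for the fundamental tradeoff among ISRL-DP, fairness and accuracy.

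\paragraph{Prior work.}
In the centralized model, Cummings et al.~\cite{CGKM19} and Agarwal~\cite{Aga21} proved qualitative incompatibilities among privacy, fairness and nontrivial accuracy. Jagielski et al.~\cite{JKM19} gave fair learners that protect the sensitive attribute. Mozannar et al.~\cite{MOS20} applied randomized response to the attribute, which satisfies ISRL-DP. For $n$ records, a class of $e^d$ classifiers and fixed group proportions, their in-processing step has violation of order $\sqrt{d/n}/\eps$. Xue and Yu~\cite{XY26} recently gave fairness and excess risk guarantees for a non-interactive private federated method. They assume identically distributed silos and smooth regression functions, and their classifier sees the attribute at prediction time.

Existing lower bounds concern different tasks. McGregor et al.~\cite{MMP10} separate two-party from central privacy for estimating one inner product. Lower bounds for distributed private selection~\cite{DuR19,AFN26} protect entire records and require a sample size polynomial in the number of candidates. No such bound holds when the features are public.

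\paragraph{Contributions.} We answer the following question.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
What is the smallest fairness violation at which an ISRL-DP protocol can still be accurate, and how much accuracy is lost below that level?
\end{minipage}}
\end{center}
\begin{enumerate}
\item \textbf{A near-optimal one-round algorithm} (Theorems~\ref{thm:priv} and~\ref{thm:util}). It matches the error of the best perfectly fair model for arbitrarily heterogeneous silos, with the violation in Table~\ref{tab}.
\item \textbf{A matching lower bound for all interactive protocols} (Theorem~\ref{thm:low}). It holds from $N=2$ on, and determines the tradeoff curve below the critical violation (Corollary~\ref{cor}).
\item \textbf{The same threshold for linear classifiers} (Theorem~\ref{thm:lin}), up to polylogarithmic factors.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
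\toprule
Number of silos & Critical violation & Attained by\\
\midrule
$2\le N\le 1/\rho$ & $\sqrt{d/(\eps\rho\tn)}$ & multiplicative weights in each silo\\
$1/\rho\le N\le 1/(\eps^2\rho)$ & $\sqrt{d/(\eps\rho\tn)}\,(\rho N)^{-1/4}$ & smoothing, then Gaussian noise\\
$N\ge1/(\eps^2\rho)$ & $\sqrt{d/(N\tn)}\,/(\eps\rho)$ & randomized response\\
\bottomrule
\end{tabular}
\caption{Optimal rates up to logarithms, with $\tn$ records per silo and smallest group fraction $\rho$. With two groups, a trusted curator attains $O(d/(\eps\rho N\tn))$.}\label{tab}
\end{table}

Thus the cost of decentralization is not a factor $\sqrt N$. For a small minority, the first $1/\rho$ silos essentially do not improve the guarantee. Beyond $1/(\eps^2\rho)$ silos, trusting one's own silo gives no better worst-case rate than trusting nobody.

\section{Problem Setting and Preliminaries}\label{sec:setting}

Silo $j\in[N]$ holds $\tn$ records $(x,y,s)$, with features $x\in\mathcal X$, label $y\in\{0,1\}$ and sensitive attribute $s\in[k]$. Let $n=N\tn\ge2$. As in~\cite{GPLR24}, the data are arbitrary and all quantities are empirical.

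Let $\HH$ be a class of classifiers $\mathcal X\to\{0,1\}$ that contains the two constants and induces at most $e^d$ labelings on any $n$ points. We identify a classifier with its vector of predictions on the data. As in~\cite{JKM19,MOS20}, a \emph{model} is a distribution $Q$ on $\HH$. Its prediction vector is $f_Q=\E_{h\sim Q}h\in[0,1]^n$, and its misclassification rate is $\err(Q)$. Its advantage over constant prediction is
\[
\gain(Q)=\min\{\err(0),\err(1)\}-\err(Q).
\]

\begin{definition}[Fairness Violation]
For \emph{demographic parity}, a \emph{cell} $G$ is the set of records with a given $s$, and its reference set is the whole data set. For \emph{equalized odds}, a cell is the set of records with a given $(s,y)$, and its reference set is the set of records with that $y$. Let $a^G\in\{0,1\}^n$ be the indicator of $G$, and let $\bar f_{Q,G}$ be the mean of $f_Q$ on the reference set. Then
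\[
\viol(Q)=\max_G\frac{|\ip{f_Q-\bar f_{Q,G}\one}{a^G}|}{|G|},\qquad
\gain^*=\max\{\gain(Q):\viol(Q)=0\}.
\]
A data set is \emph{admissible} if $|G|\ge\rho n$ for every cell $G$.
\end{definition}

All our results hold for both fairness notions. Admissibility concerns the pooled data, so a silo may lack some groups entirely.

Features and labels are unprotected, and we treat them as public. In a \emph{protocol}, the silos and the server exchange any number of messages. Each message depends on the public data, the earlier messages, and the sender's own attributes and independent coins. The transcript $\Pi$ consists of all messages, any public coins, and the output model.

\begin{definition}[ISRL-DP for the Sensitive Attribute]
A protocol is $(\eps,\delta)$-ISRL-DP if $\PP_Z(\Pi\in E)\le e^\eps\,\PP_{Z'}(\Pi\in E)+\delta$ for every event $E$ and all data sets $Z,Z'$ that differ in one sensitive attribute.
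\end{definition}

This is privacy against a server that colludes with all the other silos. The likelihood of a transcript is a product with one factor per party, which gives the standard \emph{product property} of protocols (see, e.g., \cite{BGM16}):
\begin{equation}\label{eq:prod}
\text{if the silos' inputs are independent, then they are conditionally independent given }\Pi.
\end{equation}

Throughout, $\eps\in(0,1]$, and $c,C$ denote positive universal constants that may change between lines. We write
\[
R=R(d)=\sqrt{\frac{d}{\eps\rho\tn\max\{1,\sqrt{\rho N},\eps\rho N\}}}\,.
\]
Note that $R\ge\sqrt{d/(\rho n)}$, so $R$ is never smaller than the usual sampling error.

\section{Private and Fair Federated ERM in One Round}\label{sec:alg}

The fairness constraints depend on the private data only through the numbers $\ip{h}{a^G}$. It therefore suffices to release each $a^G$ accurately in the seminorm $\|u\|_\HH=\max_{h\in\HH}|\ip hu|$. For $\delta\in(0,1/2]$, put
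\[
L=\ln\frac2\delta,\qquad \Lambda=\ln\frac e\rho,\qquad
\beta^2=\frac d{\eps\rho\tn}\min\Big\{\sqrt{L\Lambda},\ \sqrt{\tfrac{L}{\rho N}},\ \tfrac1{\eps\rho N}\Big\}.
\]
Then $R\le\beta\le(L\Lambda)^{1/4}R$. A silo encodes its part $a\in\{0,1\}^{\tn}$ of each cell indicator with encoder (I), (II) or (III), according to which term attains the minimum. Let $\FF\subset[-1,1]^{\tn}$ be the set of vectors $\pm h$, for $h\in\HH$, restricted to that silo.

\medskip\noindent\textbf{(I) Multiplicative weights.} Let $I=\lceil\Lambda/\beta^2\rceil$, $\lambda=\eps/(8\sqrt{IL})$ and $u_1=\rho\one$. For $t=1,\dots,I$, draw $f_t\in\FF$ with probability proportional to $e^{\lambda\ip{f_t}{a-u_t}}$, and set $u_{t+1,i}=u_{t,i}(1+\beta f_{t,i})$. Output $\frac1I\sum_{t\le I}u_t$.

\medskip\noindent\textbf{(II) Smoothing, then Gaussian noise.} Let $\lambda=d/(\beta\rho\tn)$ and $\sigma^2=L\lambda/(\beta\eps^2)$. Output $\Phi(a)+\mathcal N(0,\sigma^2\mathbf I)$, where
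\[
\Phi(a)=\argmin_{u\in\mathbb R^{\tn}}\Big\{\frac\beta2\|u\|_2^2+\psi(a-u)\Big\},\qquad
\psi(u)=\frac1\lambda\ln\Big(\frac1{|\FF|}\sum_{f\in\FF}e^{\lambda\ip fu}\Big).
\]

\noindent\textbf{(III) Randomized response.} Flip each bit of $a$ independently with probability $p_0=1/(1+e^{\eps/2})$ to obtain $a'$. Output $(a'-p_0\one)/(1-2p_0)$.

\begin{algorithm}[h]
\caption{One-Round Private Fair Federated Learning}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\eta=C_1\beta$ for a large universal constant $C_1$. If $\eta>1/2$, return a minimizer of $\err$.
\FOR{$j\in[N]$ \textbf{in parallel}}
\STATE For each cell $G$, silo $j$ encodes its part $a^G_j$ of $a^G$ and sends the result $z^G_j$.
\ENDFOR
\STATE The server forms $z^G=(z^G_1,\dots,z^G_N)\in\mathbb R^n$.
\STATE \textbf{Return} a solution $\widehat Q$ of the linear program
\[
\min_Q\ \err(Q)\quad\text{subject to}\quad|\ip{f_Q-\bar f_{Q,G}\one}{z^G}|\le4\eta\,|\ip\one{z^G}|\ \text{ for all }G.
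\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg} is $(\eps,\delta)$-ISRL-DP.
\end{theorem}

The proof is in Appendix~\ref{app:priv}. We turn to accuracy and fairness.

\begin{theorem}[Utility]\label{thm:util}
Let $d\ge\ln n$. On every admissible data set, Algorithm~\ref{alg} always has $\gain(\widehat Q)\ge0$, and with probability at least $1-1/n$,
\[
\gain(\widehat Q)\ge\gain^*\qquad\text{and}\qquad\viol(\widehat Q)\le C\beta\le C(L\Lambda)^{1/4}R .
\]
\end{theorem}

See Appendix~\ref{app:util} for the proof. The release is accurate for all models at once, so the server can try other fairness tolerances at no further privacy cost.

Encoders (I) and (III) are known tools. Encoder (I) adapts private multiplicative weights~\cite{HLM12}, which was used for partly public records in~\cite{GKK24}. Its selection-only form appears in~\cite{Zou26}, where it is credited to Fitzsimons.

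Encoder (II) supplies the middle regime. It combines soft-max smoothing with output perturbation~\cite{CMS11}, and reverses the order of the projection mechanism~\cite{NTZ13}, which adds noise first. Noise averages out across silos, but approximation error need not. The map $\Phi$ accepts a relative approximation error of order $\beta$ and in return has sensitivity only $\sqrt{d/(\rho\tn)}/(2\beta)$. Balancing the two errors gives the exponent $1/4$.

\section{The Cost of Decentralization}\label{sec:low}

In this section $k=2$ and $\rho\le1/8$. To avoid rounding, we assume that $4$ divides $n$. A protocol is \emph{$\gamma$-fair} if its output $Q$ satisfies $\E\viol(Q)\le\gamma$ on every admissible data set. The constant $C_0$ is universal and sufficiently large.

\begin{theorem}[Lower Bound]\label{thm:low}
Suppose that $N\ge2$, $\rho\tn\ge C_0$, $d\ge C_0\ln n$ and $R\le1/C_0$. Let $M=\lfloor e^d\rfloor-2$. Let $\HH$ consist of the constants and the rules $h_m(x)=\one\{x_m=1\}$, for $m\in[M]$, on $\{\pm1\}^M$. For every $\gamma$-fair $(\eps,\delta)$-ISRL-DP protocol, there is an admissible data set on which $\gain^*=1/4$ but
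\[
\E\gain(Q)\le C\Big(\frac\gamma R+n\delta+e^{-d/1000}\Big).
\]
\end{theorem}

To state the resulting frontier, let $\tau(\gamma)$ be the supremum of all $\tau\in[0,1]$ with the following property. For every class with parameter $d$, some $\gamma$-fair $(\eps,\delta)$-ISRL-DP protocol has $\E\gain(Q)\ge\tau\gain^*$ on all admissible data sets.

\begin{corollary}[Fairness--Accuracy Frontier]\label{cor}
Under the assumptions of Theorem~\ref{thm:low}, for all $\gamma\ge0$ and $\delta\in(0,1/2]$,
\[
c\min\Big\{1,\frac{\gamma}{(L\Lambda)^{1/4}R}\Big\}\ \le\ \tau(\gamma)\ \le\ C\min\Big\{1,\frac\gamma R+n\delta+e^{-d/1000}\Big\}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:low}. Since $\beta\ge1/n$, Theorem~\ref{thm:util} gives $\E\viol(\widehat Q)\le C\beta$ and $\E\gain(\widehat Q)\ge\gain^*/2$. Put weight $\min\{1,\gamma/(C\beta)\}$ on $\widehat Q$ and the rest on the better constant. This multiplies both the violation and the gain by that weight.
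\end{proof}

The additive terms are negligible in the usual regime $\delta\ll1/n$. At $\gamma=0$, the corollary is an impossibility theorem in the spirit of~\cite{CGKM19}, although only the attribute is protected.

\paragraph{One curator versus two silos.}
A trusted curator can match $\gain^*$ with violation $O(d/(\eps\rho n))$. Indeed, for $k=2$ some optimal fair model mixes at most three classifiers. Round its weights to multiples of $1/n$ in favor of the most accurate one. This leaves $e^{O(d)}$ candidates, which the curator scans in order of their public error. The sparse vector technique~\cite{DR14} stops at the first candidate whose unnormalized violation appears to be $O(d/\eps)$. For constant $\eps$ and $\rho$, the rate is therefore $O(d/n)$ with one curator and $\Theta(\sqrt{d/n})$ with two or more silos.

\paragraph{Proof idea.}
We plant one classifier whose predictions are slightly correlated with membership in the minority. Only this classifier can offset a disparity built into the data. No silo has enough evidence to identify it, but the pooled data do, and a curator could find it privately. The proof must therefore use the product property~\eqref{eq:prod} as well as privacy.

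The main step is a transfer lemma (Lemma~\ref{lem:transfer}). If a protocol can identify a vector planted from a public random list of length about $e^d$, then it would also reveal $\Omega(d)$ nats about a planted vector that is completely random. Privacy rules this out (Lemma~\ref{lem:info}). The transfer lemma treats one transcript at a time, like rectangle bounds in communication complexity~\cite{Raz92}, so the number of rounds plays no role. Appendix~\ref{app:low} has the details.

\paragraph{Linear classifiers.}
Let $\HH_{\rm lin}$ consist of the constants and the rules $\one\{\ip\theta x>0\}$ on $\mathbb R^p$, with ties broken by the sign of the first nonzero coordinate of $x$. Theorem~\ref{thm:util} applies with $d=2p\ln n$ and gives violation $\widetilde O(R(p))$. Appendix~\ref{app:lin} proves that this is nearly optimal.

\begin{theorem}\label{thm:lin}
Let $n\ge C_0$ and $\ell=\ln n$. Suppose that $p\ge2\ell$, $N\ge\ell^6$, $\eps\rho\tn\ge p\ell^8$ and $\delta\le1/n$. For every $\gamma$-fair $(\eps,\delta)$-ISRL-DP protocol for $\HH_{\rm lin}$, there is an admissible data set on which $\gain^*=1/4$ but
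\[
\E\gain(Q)\le C\Big(\frac{\gamma\,\ell^6}{R(p)}+\frac1\ell\Big).
\]
\end{theorem}

\section{Conclusion and Discussion}

We determined the worst-case tradeoff among fairness, accuracy and ISRL-DP for fair ERM over a class of a given size. The upper and lower bounds on the critical violation differ by a factor $O\big((\ln(2/\delta)\ln(e/\rho))^{1/4}\big)$, and by only a constant when $N\ge1/(\eps^2\rho)$. One round of communication suffices in every regime.

The lower bounds concern models in the given class that do not see the attribute at prediction time. They assume information-theoretic privacy, so secure computation escapes them, and Table~\ref{tab} measures what it would gain. The algorithm takes time polynomial in the number of labelings, which can be exponential in the number of parameters. It would be useful to find an oracle-efficient version, to settle the tradeoff for identically distributed silos, and to extend Theorem~\ref{thm:lin} to classifiers with an intercept.

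\appendix

\section{The One-Round Algorithm: Privacy}\label{app:priv}

\begin{lemma}\label{lem:sens}
If $a,a'\in\{0,1\}^{\tn}$ differ in one coordinate, then $\|\Phi(a)-\Phi(a')\|_2^2\le\lambda/(4\beta)$.
\end{lemma}
\begin{proof}
The map $\Phi$ is defined on all of $\mathbb R^{\tn}$ and satisfies $\beta\Phi(a)=\nabla\psi(a-\Phi(a))$. Let $H=\nabla^2\psi(a-\Phi(a))$. This matrix is $\lambda$ times the covariance of a distribution on $\FF$, so $H\succeq0$ and $H_{ii}\le\lambda$.

By the implicit function theorem, $\Phi$ is smooth, with symmetric Jacobian $J=(\beta\mathbf I+H)^{-1}H$. Since $x^2/(\beta+x)^2\le x/(4\beta)$ for $x\ge0$, we have $J^2\preceq H/(4\beta)$. Hence $\|Je_i\|_2^2\le\lambda/(4\beta)$ everywhere. Integrate along the segment from $a$ to $a'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Changing one attribute changes one coordinate in each of two vectors $a_j^G$. All other encodings have unchanged laws, and the output model is post-processing. We use three standard results from~\cite{DR14}.

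In (I), each draw is an exponential mechanism with a score of sensitivity $1$, and is therefore $2\lambda$-DP. By advanced composition, the $2I$ affected draws are $(\eps',\delta)$-DP with
\[
\eps'=2\lambda\sqrt{4I\ln(1/\delta)}+4I\lambda(e^{2\lambda}-1)\le\frac\eps2+\frac{\eps^2}{4L}\le\eps .
\]

In (II), Lemma~\ref{lem:sens} bounds the total squared sensitivity by $\Delta^2=\lambda/(2\beta)$. The Gaussian mechanism is $(\eps,\delta)$-DP when $\sigma^2>2\ln(1.25/\delta)\Delta^2/\eps^2$, which holds here.

In (III), each of the two affected bits is released with $(\eps/2)$-DP.
\end{proof}

\section{The One-Round Algorithm: Utility}\label{app:util}

If $\eta>1/2$, Theorem~\ref{thm:util} is immediate. So assume $\beta\le\eta\le1/2$. There are at most $n\le e^d$ cells, and $|\FF|\le e^{2d}$.

\begin{lemma}\label{lem:release}
With probability at least $1-1/n$, every cell satisfies $\|z^G-a^G\|_\HH\le C\beta|G|$.
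\end{lemma}
\begin{proof}
\emph{Encoder (I).} Fix a cell and a silo. The potential $\Psi(u)=\sum_i(u_i-a_i-a_i\ln u_i)$ is nonnegative, and $\Psi(u_1)\le\rho\tn+\|a\|_1\ln(1/\rho)$. These initial values sum over silos to at most $\Lambda|G|$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\Psi(u_{t+1})-\Psi(u_t)\le-\beta\ip{f_t}{a-u_t}+\beta^2\|a\|_1 .
\]
Let $g_t=\|a-u_t\|_\HH-\ip{f_t}{a-u_t}$. The sampling rule gives $\E[e^{\lambda g_t}\mid u_1,\dots,u_t]\le|\FF|\le e^{2d}$. By Markov's inequality, the sum of the $g_t$ over all silos and steps is at most $5NId/\lambda$, except with probability $e^{-3d}$. Now sum over $t$ and over silos, and use convexity of the seminorm:
\[
\|z^G-a^G\|_\HH\le\frac{\Lambda|G|}{\beta I}+\beta|G|+\frac{5Nd}\lambda\le62\beta|G| .
\]
The last step uses $Nd/\lambda\le12Nd\sqrt{L\Lambda}/(\eps\beta)=12\beta\rho n$. Take a union bound over cells.

\emph{Encoder (II).} We have $\psi(0)=0$ and $\psi(u)\ge\|u\|_\HH-2d/\lambda$. Comparing $\Phi(a)$ with the candidate $u=a$ gives
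\[
\|a-\Phi(a)\|_\HH\le\frac\beta2\|a\|_2^2+\frac{2d}\lambda .
\]
These bounds sum over silos to $\beta|G|/2+2\beta\rho n$. The noise contributes to each $\ip h{z^G}$ a centered Gaussian of variance at most $\sigma^2n$. With probability $1-1/n$, all these contributions are at most $C\sigma\sqrt{nd}$ in absolute value. The choice of parameters gives $\sigma\sqrt{nd}=\beta\rho n$.

\emph{Encoder (III).} The coordinates of $z^G-a^G$ are independent and centered, and each lies in an interval of length at most $5/\eps$. Hoeffding's inequality and a union bound give error $C\sqrt{nd}/\eps=C\beta\rho n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
The constants are always feasible, so $\gain(\widehat Q)\ge0$. Let $C_1\ge1$ be the constant in Lemma~\ref{lem:release}, and work on the event of that lemma. For every $Q$ and $G$,
\[
|\ip{f_Q-\bar f_{Q,G}\one}{z^G-a^G}|\le2\eta|G|,\qquad \tfrac12|G|\le\ip\one{z^G}\le\tfrac32|G|.
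\]
Hence every perfectly fair model is feasible, and every feasible model has violation at most $8\eta$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:low}

\subsection{A family of data sets}\label{app:family}

Both lower bounds use the parameters
\[
K=\max\Big\{1,\Big\lfloor\frac1{\eps\max\{1,\sqrt{\rho N}\}}\Big\rfloor\Big\},\qquad
\vartheta=\min\Big\{1,\frac1{\eps^2\rho N}\Big\},\qquad g=\lfloor\rho n\rfloor .
\]
Checking the cases $\eps^2\rho N\le1$ and $\eps^2\rho N>1$ separately shows that
\begin{equation}\label{eq:par}
K\eps\le1,\qquad \vartheta N\ge2,\qquad \vartheta(K\eps)^2\rho N\le1,\qquad \frac{R(d)^2}2\le\frac{\vartheta Kd}{\rho\tn}\le R(d)^2 .
\end{equation}

Let $q\ge1/\rho$ and $B\ge1$ be integers with $8qKB\le\tn$. Each silo contains $B$ \emph{blocks}. A block consists of $q$ pairs of \emph{slots}, indexed by $(u,b)\in[q]\times\{\pm1\}$. A slot consists of $K$ records with label $1$ and a common feature vector, specified later. In each block one slot is \emph{marked}. Its records belong to the minority, and the other records of the block belong to the majority. The marks are the only private information that varies.

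Fix two feature vectors $x^+,x^-$ and an integer $t_0\in[0,NB]$, and put $T_0=2t_0-NB$. Fill the remaining places in the silos, in any fixed order, with the following records.
\begin{center}
\begin{tabular}{cccc}
\toprule
Features & Label & Number of records & Number in the minority\\
\midrule
$x^-$ & $0$ & $n/2$ & $2g$\\
$x^+$ & $1$ & $n/4-qKNB$ & $g-Kt_0$\\
$x^-$ & $1$ & $n/4-qKNB$ & $g-K(NB-t_0)$\\
\bottomrule
\end{tabular}
\end{center}
This is possible because $KNB\le\rho n/8\le g\le n/8\le n/4-qKNB$. Each label has $n/2$ records, of which $2g$ are in the minority. So the data set is admissible for both fairness notions.

Call $h$ \emph{regular} if it accepts $x^+$, rejects $x^-$, and accepts exactly one slot of every pair. In both applications, every nonconstant classifier is regular or the complement of a regular classifier. Set $t_h=1$ in the first case and $t_h=-1$ in the second. Let $T_h$ be the number of marked slots that $h$ accepts minus the number it rejects. For the constants, set $t_h=T_h=0$. Let $t_Q$ and $T_Q$ be the averages over $h\sim Q$.

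\begin{lemma}\label{lem:family}
We have $\gain(Q)=t_Q/4$ and $\viol(Q)\ge\frac K{8g}|T_Q-t_QT_0|$. If $\HH$ contains regular classifiers $h,h'$ with $T_{h'}\le T_0\le T_h$, then $\gain^*=1/4$.
\end{lemma}
\begin{proof}
A regular $h$ accepts no record with label $0$ and half of those with label $1$. Its error is therefore $1/4$, while the constants have error $1/2$. It accepts $g+K(T_h-T_0)/2$ minority records. Thus the minority's acceptance rate exceeds the overall rate by $K(T_h-T_0)/(8g)$. Among records with label $1$ the excess is twice as large, and among records with label $0$ it is zero.

Taking complements negates the gain and these disparities, and all of them are linear in $Q$. The majority's disparities vanish when the minority's do. So a mixture of $h$ and $h'$ with $T_Q=T_0$ is perfectly fair.
\end{proof}

The next lemma is our only use of privacy.

\begin{lemma}\label{lem:group}
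\emph{(a)} Fix a block, and draw the other marks from any fixed distribution. Let $P_o$ be the law of $\Pi$ when this block has mark $o$, and let $\bar P$ be any mixture of the $P_o$. For all marks $o,o'$ and events $E$,
\[
|P_o(E)-P_{o'}(E)|\le8K\eps\,\bar P(E)+30K\delta .
\]
\emph{(b)} Let $\phi\in[-1,1]$ be a random variable with $|\E[\phi\one_E]|\le\zeta\,\PP(E)+\delta'$ for every event $E$ determined by $\phi$. Then $\E(\phi^2-\zeta^2)_+\le4\delta'$.
\end{lemma}
\begin{proof}
(a) Moving a mark changes $2K$ attributes, and $2K\eps\le2$. By group privacy,
\[
e^{-2K\eps}\bar P(E)-15K\delta\le P_o(E)\le e^{2K\eps}\bar P(E)+15K\delta .
\]
Now use $\sinh x\le2x$ on $[0,2]$.

(b) The events $\{\phi>\zeta\}$ and $\{\phi<-\zeta\}$ give $\E(|\phi|-\zeta)_+\le2\delta'$. Also $(\phi^2-\zeta^2)_+\le2(|\phi|-\zeta)_+$.
\end{proof}

\subsection{The hard distribution}

Assume the hypotheses of Theorem~\ref{thm:low}, and set
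\[
q=\lceil2400/\rho\rceil,\qquad B=\lfloor\tn/(8qK)\rfloor,\qquad \alpha=\sqrt{1.5\,\vartheta d/B},\qquad \mu=\alpha NB .
\]
We have $\rho\tn/K\ge C_0$. This is a hypothesis if $K=1$. Otherwise $\vartheta=1$, and it follows from~\eqref{eq:par}. Hence $B\ge1$ and $B\asymp\rho\tn/K$. For $C_0$ large, \eqref{eq:par} then gives
\begin{equation}\label{eq:par2}
\alpha\le CR\le\tfrac1{20},\qquad \frac{K\mu}g\ge cR,\qquad \alpha^2B\le1.5d,\qquad\frac{\mu^2}{NB}\ge3d .
\end{equation}
Choose $t_0$ so that $0.9\mu\le T_0\le0.95\mu$.

Let $\PP_0$ be the experiment in which all marks are independent and uniform. For $v\in\{\pm1\}^{[N]\times[B]\times[q]}$, let $\PP_v$ be the experiment in which the marks are independent, and block $i$ of silo $j$ has mark $(u,b)$ with probability $(1+\alpha b\,v_{jiu})/(2q)$. Write $\E_0$ and $\E_v$ for the corresponding expectations. Write $\operatorname{Av}_v$ for the uniform average over all $v$.

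Draw a \emph{code} $v^{(1)},\dots,v^{(M)}$ of independent uniform sign vectors. Give slot $(u,b)$ of block $i$ of silo $j$ the feature vector $(b\,v^{(m)}_{jiu})_{m\le M}$, and let $x^\pm=\pm\one$. Then every $h_m$ is regular. The hard distribution draws the code, then a uniform index $V\in[M]$, and then marks from $\PP_{v^{(V)}}$.

For a fixed code, the protocol can also be run under $\PP_v$ for vectors $v$ outside the code. Let $\LL_v(\Pi)$ be the density of the transcript under $\PP_v$ with respect to $\PP_0$. Put
\[
A=e^{0.04d},\qquad W=e^{0.9d},\qquad\xi=e^{-0.003d}.
\]

\subsection{Two lemmas}

The first lemma is a max-information bound in the style of~\cite{RRST16}. It uses privacy but not the product property.

\begin{lemma}\label{lem:info}
For every code, $\operatorname{Av}_v\PP_v(\LL_v>A)\le e^{-0.02d}+n\delta$.
\end{lemma}
\begin{proof}
Draw $v$ uniformly and run the protocol under $\PP_v$. Marginally the marks are uniform, so $\Pi$ has its law under $\PP_0$. Order the $NBq$ coordinates of $v$, and let $\phi_\iota=\E[v_\iota\mid\Pi,v_{<\iota}]$. Bayes' rule gives
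\[
\LL_v(\Pi)=\prod_\iota(1+v_\iota\phi_\iota).
\]
Since $\E[1+v_\iota\phi_\iota\mid\Pi,v_{<\iota}]=1+\phi_\iota^2$, the variable $\LL_v/\prod_\iota(1+\phi_\iota^2)$ has mean $1$. By Markov's inequality,
\begin{equation}\label{eq:mart}
\PP(\LL_v>A)\le e^{-0.02d}+\PP\Big(\sum_\iota\phi_\iota^2>0.02d\Big).
\end{equation}

Fix $\iota=(j,i,u)$ and condition on the other coordinates $v_{-\iota}$. Let $E$ be any event determined by $(\Pi,v_{-\iota})$. Lemma~\ref{lem:group}(a), applied to block $i$ of silo $j$, gives
\[
\big|\E[v_\iota\one_E\mid v_{-\iota}]\big|=\frac\alpha{2q}\big|P_{(u,1)}(E)-P_{(u,-1)}(E)\big|\le\zeta\,\PP(E\mid v_{-\iota})+\frac{15\alpha K\delta}q,
\qquad\zeta=\frac{4\alpha K\eps}q .
\]
For events $E$ determined by $\phi_\iota$, we have $\E[\phi_\iota\one_E]=\E[v_\iota\one_E]$. So Lemma~\ref{lem:group}(b) yields
\[
\E\sum_\iota(\phi_\iota^2-\zeta^2)_+\le60\alpha KNB\delta\le n\delta .
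\]
By~\eqref{eq:par}, $NBq\zeta^2=24\vartheta dN(K\eps)^2/q\le0.01d$. Hence the last probability in~\eqref{eq:mart} is at most $100n\delta/d\le n\delta$.
\end{proof}

The second lemma uses the product property but not privacy.

\begin{lemma}[Transfer]\label{lem:transfer}
There is a function $\Gamma$ of the code, with $\E\Gamma\le6n^{3/2}e^{-0.007d}$, such that for every code and every protocol,
\[
\frac1M\sum_{m=1}^M\E_{v^{(m)}}Q(h_m)\le\operatorname{Av}_v\PP_v(\LL_v>A)+\frac AM+4N\xi+\Gamma .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: truncating each silo's likelihood ratio.} The marks of one silo form a point $\omega=(u_i,b_i)_{i\le B}$ of a set $\Omega$ with $\ln|\Omega|\le n$. For silo $j$, their density under $\PP_v$ with respect to $\PP_0$ is
\[
w_j(v,\omega)=\prod_{i\le B}(1+\alpha b_iv_{jiu_i}).
\]
If either argument is fixed and the other is uniform, this has the law of $w=\prod_{i\le B}(1+\alpha\sigma_i)$, where the $\sigma_i$ are independent uniform signs. Since $\alpha\le1/20$, Taylor's theorem gives $\E(1+\alpha\sigma_i)^{1.1}\le1+0.058\alpha^2$. By~\eqref{eq:par2},
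\[
\E(w-W)_+\le W^{-0.1}\,\E w^{1.1}\le e^{-0.09d+0.087d}=\xi .
\]
Define
\[
\tilde w_j=(1-\xi)\min\{w_j,W\}+\kappa,\qquad\kappa=1-(1-\xi)\E\min\{w,W\}\in[\xi,2\xi].
\]
Then $\xi\le\tilde w_j\le W$, and $\tilde w_j$ averages to $1$ in either argument. Let $\widetilde\PP_v$ be the experiment in which the silos are independent, with densities $\tilde w_j(v,\cdot)$. Since $\tilde w_j\le w_j+2\xi$, it is within total variation distance $2N\xi$ of $\PP_v$.

\emph{Step 2: the code is typical for all product posteriors.} For a tuple $\nu=(\nu_1,\dots,\nu_N)$ of distributions on $\Omega$, define
\[
F_\nu(v)=\min\Big\{A,\prod_{j=1}^N\E_{\omega\sim\nu_j}\tilde w_j(v,\omega)\Big\},\qquad
\Gamma=\sup_\nu\Big[\operatorname{Av}_vF_\nu(v)-\frac1M\sum_mF_\nu(v^{(m)})\Big].
\]
For a class $\mathcal G$ of functions, let $\mathfrak R(\mathcal G)=\E\sup_{f\in\mathcal G}\frac1M\sum_m\sigma_mf(v^{(m)})$ be its Rademacher complexity. Symmetrization gives $\E\Gamma\le2\mathfrak R(\{F_\nu\})$. Composing a class with a Lipschitz function multiplies $\mathfrak R$ by at most the Lipschitz constant~\cite[Lemmas 26.2 and 26.9]{SB14}. Moreover, $\mathfrak R$ is subadditive over sums of classes and is unchanged by taking convex hulls.

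The map $y\mapsto\min\{A,e^y\}$ is $A$-Lipschitz, and $\ln$ is $(1/\xi)$-Lipschitz on $[\xi,\infty)$. Writing the product as the exponential of a sum of logarithms, we obtain
\[
\E\Gamma\le\frac{2A}\xi\sum_{j=1}^N\mathfrak R\big(\{\tilde w_j(\cdot,\omega):\omega\in\Omega\}\big).
\]
For fixed $\omega$, the variables $\sigma_m\tilde w_j(v^{(m)},\omega)$ are independent, centered and bounded by $W$, with variance at most $W$. So each has moment generating function at most $e^{s^2W}$ for $0<s\le1/W$. Each complexity in the sum is therefore at most $(n+Ms^2W)/(sM)$. Take $s=\sqrt{n/(MW)}$, which is allowed because $nW\le M$. Since $M\ge e^d/2$,
\[
\E\Gamma\le\frac{4AN}\xi\sqrt{\frac{nW}M}\le6n^{3/2}e^{-0.007d}.
\]

\emph{Step 3: applying this to each transcript.} Let $\widetilde\LL_v$ be the density of $\Pi$ under $\widetilde\PP_v$ with respect to $\PP_0$, and let $\omega_j$ denote the marks of silo $j$. By~\eqref{eq:prod},
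\[
\widetilde\LL_v(\Pi)=\E_0\Big[\prod_j\tilde w_j(v,\omega_j)\,\Big|\,\Pi\Big]=\prod_j\E_0[\tilde w_j(v,\omega_j)\mid\Pi].
\]
So for each transcript, the function $v\mapsto\min\{A,\widetilde\LL_v\}$ is one of the $F_\nu$. Since $\E_0\widetilde\LL_v=1$, we have $\E_0(\widetilde\LL_v-A)_+=1-\E_0\min\{A,\widetilde\LL_v\}$. Using $\sum_mQ(h_m)\le1$, we conclude that
\[
\frac1M\sum_m\E_0\big[Q(h_m)\widetilde\LL_{v^{(m)}}\big]
\le\frac AM+\frac1M\sum_m\E_0(\widetilde\LL_{v^{(m)}}-A)_+
\le\frac AM+\Gamma+\operatorname{Av}_v\E_0(\widetilde\LL_v-A)_+ .
\]
By Step 1, the left side is within $2N\xi$ of the left side of the lemma. Also,
\[
\E_0(\widetilde\LL_v-A)_+\le\E_0(\LL_v-A)_++2N\xi\le\PP_v(\LL_v>A)+2N\xi .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Since $d\ge C_0\ln n$, Lemmas~\ref{lem:info} and~\ref{lem:transfer} show that, under the hard distribution,
\begin{equation}\label{eq:noid}
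\E\,Q(h_V)\le n\delta+e^{-d/1000}.
\end{equation}

The variable $T_{h_V}$ is a sum of $NB$ independent signs of mean $\alpha$. For $m\ne V$, the vector $v^{(m)}$ is independent of the marks, so $T_{h_m}$ is a sum of $NB$ independent uniform signs. Let $\mathcal E$ be the event that
\[
|T_{h_V}-\mu|\le0.05\mu\qquad\text{and}\qquad T_{h_m}\le0.85\mu\ \text{ for all }m\ne V .
\]
By Hoeffding's inequality and~\eqref{eq:par2},
\[
\PP(\mathcal E^c)\le2e^{-1.5(0.05)^2d}+e^{d-1.5(0.85)^2d}\le\tfrac12 .
\]

On $\mathcal E$, Lemma~\ref{lem:family} gives $\gain^*=1/4$. Moreover,
\[
t_QT_0-T_Q\ge0.05\mu\,\big(t_Q-Q(h_V)\big)-0.15\mu\,Q(h_V)=0.2\mu\,\big(\gain(Q)-Q(h_V)\big).
\]
By Lemma~\ref{lem:family} and~\eqref{eq:par2}, it follows that $\gain(Q)\le C\viol(Q)/R+Q(h_V)$ on $\mathcal E$. Taking expectations and using~\eqref{eq:noid},
\[
\E[\gain(Q)\mid\mathcal E]\le2\big(C\gamma/R+n\delta+e^{-d/1000}\big).
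\]
The event $\mathcal E$ does not depend on the protocol's coins. Hence some data set that occurs in $\mathcal E$ satisfies the same bound. \qed

\section{Proof of the Lower Bound for Linear Classifiers}\label{app:lin}

We replace the random code by parities. A parity is noticeably correlated with a majority function, a fact long used in hardness results for agnostic learning~\cite{KKMS08}.

\paragraph{The data.}
Let $J=\lfloor(p-1)/\log_2n\rfloor$, so that $J\asymp p/\ell$. Let $q$ be the power of two in $[\ell^8/\rho,2\ell^8/\rho)$. Let $U\ge1$ be the largest power of two with $8qKJU\le\tn$. It exists because $K\le1/\eps$ and $\eps\rho\tn\ge p\ell^8$. Define $D$ by $2^D=2qU$. Then $D\le\log_2n$ and $1+JD\le p$.

We use the family of Appendix~\ref{app:family} with $B=JU$ and $x^\pm=\pm e_1$. Divide each silo's blocks into $J$ \emph{regions} of $U$ blocks. Assign to region $r$ its own set of $D$ coordinates, excluding the first, and use the same set in every silo. In each silo, the $2^D$ slots of region $r$ receive the points of $\{\pm1\}^D$ on those coordinates and zeros elsewhere, with paired slots antipodal. Every nonconstant member of $\HH_{\rm lin}$ is then regular or the complement of a regular classifier. Set
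\[
\vartheta'=\min\Big\{1,\frac{\ell^6}{\eps^2\rho N}\Big\},\qquad\alpha^2=\frac{\vartheta'}{100\,\ell\,U},\qquad\mu=\frac{\alpha NUJ}{\sqrt{2D}} .
\]
Then $\vartheta\le\vartheta'\le\ell^6\vartheta$ and $N\vartheta'\ge\ell^6$. In particular, $\mu\ge cJ\ell^2\sqrt{NU}$. Choose $t_0$ so that $\mu/4\le T_0\le\mu/2$.

For one silo and one region, let $X_1,\dots,X_U\in\{\pm1\}^D$ be the marked points, and write $S_f=\sum_if(X_i)$. Draw $\chi_1,\dots,\chi_J$ independently and uniformly from the $qU$ parities of odd degree on $\{\pm1\}^D$. Given these parities, draw the marks independently for each silo and region. In region $r$, give them density $1+\clip(\alpha S_{\chi_r})$ with respect to uniform marks, where $\clip$ truncates to $[-1/2,1/2]$.

Under uniform marks, $S_\chi$ is a sum of $U$ independent uniform signs, so this is a probability density. Hoeffding's inequality shows that, under uniform marks,
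\begin{equation}\label{eq:clip}
\E\big(\alpha S_\chi-\clip(\alpha S_\chi)\big)^2\le n\cdot2e^{-1/(8\alpha^2U)}\le n^{-10}.
\end{equation}

\paragraph{An accurate fair model exists.}
For nonconstant $h$, let $f_{h,r}$ be the odd function $2h-1$ on the cube of region $r$. For constant $h$, let $f_{h,r}=0$. Write $\hat f(\chi)=2^{-D}\sum_xf(x)\chi(x)$.

Let $f$ be odd with $|f|\le1$. Under uniform marks, $\E S_f=0$ and $\E S_fS_\chi=U\hat f(\chi)$. By~\eqref{eq:clip}, when $\chi$ is planted, the mean of $S_f$ is within $Un^{-5}$ of $\alpha U\hat f(\chi)$. Also, $S_f$ is sub-Gaussian with variance proxy $CU$, because the density is at most $3/2$.

Given the parities, $T_h$ is a sum of $NJ$ independent variables of this kind, and there are at most $e^{2p\ell}$ labelings. Therefore
\[
\Delta:=\max_h\Big|T_h-\alpha NU\sum_r\hat f_{h,r}(\chi_r)\Big|
\qquad\text{satisfies}\qquad
\E\Delta\le C\sqrt{NJUp\ell}\le C\mu/\ell .
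\]
The event $\mathcal E=\{\Delta\le\mu/2\}$ thus has probability at least $1-C/\ell$.

The majority of $2s+1$ bits has correlation $\pm\binom{2s}s4^{-s}$ with their parity~\cite[Theorem 5.19]{OD14}. This is at least $(4s+1)^{-1/2}$ in absolute value. Let $\theta$ have first coordinate $1$. On region $r$, let it equal the suitably signed indicator of the support of $\chi_r$. The resulting classifier $h$ is regular, and $\hat f_{h,r}(\chi_r)\ge1/\sqrt{2D}$ for every $r$.

On $\mathcal E$, we therefore have $T_h\ge\mu/2\ge T_0$. Negating all coordinates of $\theta$ except the first gives a regular classifier $h'$ with $T_{h'}=-T_h\le T_0$. By Lemma~\ref{lem:family}, $\gain^*=1/4$ on $\mathcal E$.

\paragraph{The protocol cannot find it.}
Fix a region $r$, and condition on the other parities. Let $P_\chi$ be the law of $\Pi$ when $\chi_r=\chi$. Let $P_0$ and $\E_0$ refer to the experiment in which the marks of region $r$ are uniform instead. By~\eqref{eq:prod},
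\[
\frac{dP_\chi}{dP_0}=\prod_{j=1}^N(1+Y_j),\qquad Y_j=\E_0\big[\clip(\alpha S^{(j)}_\chi)\,\big|\,\Pi\big],
\]
where $S^{(j)}_\chi$ refers to region $r$ of silo $j$. Since $\E_0Y_j=0$ and $|Y_j|\le1/2$,
\[
\mathrm{KL}(P_0\|P_\chi)=-\sum_j\E_0\ln(1+Y_j)\le\sum_j\E_0Y_j^2 .
\]

Fix $j$. Let $\pi(x)$ be the probability in the null experiment, given $\Pi$, that slot $x$ of this silo and region is marked. Put $\phi_x=\pi(x)-\pi(-x)$. Choosing one $x$ from each of the $qU$ pairs, we have
\[
\E_0[S^{(j)}_\chi\mid\Pi]=\sum_x\phi_x\,\chi(x).
\]
For $x\ne\pm x'$, the product $\chi(x)\chi(x')$ averages to zero over odd parities. So the square of the last display averages to $\sum_x\phi_x^2$.

By Lemma~\ref{lem:group}(a), $|\E_0[\phi_x\one_E]|\le(4K\eps/q)P_0(E)+15K\delta/q$ for every event $E$ determined by $\Pi$. Part (b) then gives $\E_0\phi_x^2\le(4K\eps/q)^2+60K\delta/q$. Together with~\eqref{eq:clip}, this yields
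\[
\operatorname{Av}_\chi\mathrm{KL}(P_0\|P_\chi)\le2N\alpha^2U\Big(\frac{16K^2\eps^2}q+60K\delta\Big)+2Nn^{-10}\le\frac C{\ell^3}.
\]
The last step uses $\vartheta'N(K\eps)^2\le\ell^6/\rho$, which follows from~\eqref{eq:par}, and $NK\delta\le1/q$.

Let $f_{Q,r}=\E_{h\sim Q}f_{h,r}$. The law $P_0$ does not depend on $\chi$, and Parseval's identity gives
\[
\operatorname{Av}_\chi|\hat f_{Q,r}(\chi)|\le(qU)^{-1/2}\le\ell^{-4}.
\]
By Pinsker's inequality, $\E\hat f_{Q,r}(\chi_r)\le C\ell^{-3/2}$ under the hard distribution. Summing over regions,
\[
\E T_Q\le C\alpha NUJ\,\ell^{-3/2}+\E\Delta\le C\mu/\ell .
\]

\paragraph{Conclusion.}
Lemma~\ref{lem:family} gives $T_0\,\E t_Q\le\E T_Q+8g\gamma/K$. Hence
\[
\E\gain(Q)\le\frac C\ell+\frac{Cg\gamma}{K\mu}.
\]
Since $KJU\asymp\rho\tn/\ell^8$, we have $K\mu/g\ge c\,\alpha\,\ell^{-8.5}$. By~\eqref{eq:par}, we also have
\[
\alpha^2\ge c\,\ell^6\,\frac{\vartheta Kp}{\rho\tn}\ge c\,\ell^6R(p)^2 .
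\]
Thus $K\mu/g\ge cR(p)/\ell^6$. Finally, $|\gain(Q)|\le1/4$ and $\PP(\mathcal E)\ge1-C/\ell$, so conditioning on $\mathcal E$ changes the expected gain by at most $C/\ell$. Some data set that occurs in $\mathcal E$ therefore satisfies Theorem~\ref{thm:lin}. \qed

\end{document}
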